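# Optimization of light structures: concentrated loads and small supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the compliance of a linearly elastic body occupying an open set of volume $\varepsilon$ in a bounded Lipschitz region of $\mathbb R^n$. Bouchitté predicted its $\Gamma$-limit as $\varepsilon\to0$. His formula has recently been proved for a free body under a fixed load of finite energy, but it fails for point loads and for point supports. We compute the $\Gamma$-limit, along subsequences, for any bounded sequence of measure loads and any sequence of compact clamped sets. We assume that the clamps still prevent rigid motions in the limit, or that the body is free and the loads are balanced. Clamps whose capacity is of order $\varepsilon$ become elastic springs. The concentration of the loads adds a constant, possibly infinite, which does not depend on the design. For a renormalized compliance this constant disappears, and the limit is obtained for every measure load, Dirac masses included.

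## 1. Introduction

When very little elastic material is available, the stiffest way to use it is to build a network of thin members. This idea goes back to Michell [17], and Allaire and Kohn [3] related it to homogenization. Following his work with Buttazzo [8], Bouchitté [7] turned it into a conjecture. As the volume $\varepsilon$ tends to zero, the rescaled compliance should $\Gamma$-converge to a convex functional of the mass distribution. In this functional the elastic potential $j$ is replaced by a smaller one, $\bar j$, built from singular stresses only.

Much of this is now proved. Olbermann [18] derived Michell-type problems in dimensions two and three when the volume is penalized. Under the exact volume constraint, Babadjian, Iurlano and Rindler [6] proved the lower bound and the convergence of minimizers for the Frobenius energy in these dimensions. Andreakis, Iurlano and Rindler [4] extended this to all Hooke's laws and all dimensions. Gennaioli and Rindler [14] proved an $L^1$ form of the Young measure statement proposed in [7]. Finally, Arroyo-Rabasa [5] obtained the full $\Gamma$-limit, for a large class of convex energies and with connected Lipschitz designs.

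In the quadratic case, the theorems of [4, 5, 6] concern a free body under a fixed balanced load in $H^{-1}$. A clamp on the boundary is considered in [5, Remark 1.2], under the assumption that its reaction has finite energy. The conjecture, however, is formulated for any measure load and any compact clamped set, and the classical Michell structures carry point forces to point supports. For such data the literal statement is false. A Dirac load gives every design an infinite compliance, as noted in [5, Remark 1.1], and an elastic body does not feel a clamp of zero capacity. The loaded and clamped regions must therefore be given a size, and one has to understand how this size interacts with $\varepsilon$.

We answer this question without any assumption on the shape or the size of these regions. Theorem 2.1 identifies the $\Gamma$-limit, along subsequences, for arbitrary bounded sequences of measure loads and arbitrary sequences of compact supports. The one hypothesis is that the limit supports prevent rigid motions, or that the body is free and the loads are balanced. The supports remain rigid where their capacity is much larger than $\varepsilon$, and they turn into springs where it is of order $\varepsilon$. Concentrated loads produce an additive constant. Theorem 2.2 shows that this constant can be removed even when it is infinite. We deduce the $\Gamma$-limit for all the fixed data allowed in [7], and a necessary and sufficient condition on the supports for Bouchitté's formula to hold.

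We keep the setting of [7], where the energy is quadratic and the designs are arbitrary open sets. Our results therefore do not contain the non-quadratic cases of [5], nor the regularity of the designs obtained there.

Several tools are borrowed. The springs are a counterpart, at the scale $\varepsilon$, of the strange term of Cioranescu and Murat [11] and of the relaxed Dirichlet problems of [10, 12]. The truncation in Lemma 3.2 is in the spirit of [13]. Superposed thin layers appear in [9] and [5], and the exact correction of the load in Lemma 4.2 is close to the fillings of [5] and to the iteration of [2]. The doubly logarithmic cutoff in Lemma 4.3 is a device of Ahlfors [1]. The lower bound uses the comparison field of Hashin and Shtrikman [16]. What is new is the proof that the extra energy due to concentrated data lives on a set of volume $o(\varepsilon)$, and that it separates from the energy of the light structure.

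Section 2 contains the results. In Section 3 we analyse the supports. Sections 4 and 5 prove the upper and lower bounds for loads that store no energy of their own. In Section 6 we reduce concentrated loads to this case and complete the proofs.

## 2. Setting of the problem and the limit model

**Notations.** Let $n\ge2$ and let $\Omega\subset\mathbb R^n$ be a bounded connected Lipschitz open set. We write $\mathbb S$ for the symmetric matrices, $\odot$ for the symmetrized tensor product and $e(u)$ for the symmetrized gradient. The potential $j(z)=\frac12Az\cdot z$ is any positive definite quadratic form on $\mathbb S$, and $j^*$ is its conjugate. The norm of $L^q(\Omega)$ is $\|\cdot\|_q$. By Korn's inequality we may equip $H^1=H^1(\Omega;\mathbb R^n)$ with
$$a(u,v)=\int_\Omega\big(Ae(u)\cdot e(v)+u\cdot v\big)\,dx,\qquad \|u\|^2=a(u,u).$$

Let $\mathcal D=C_c^\infty(\mathbb R^n;\mathbb R^n)$. For a compact set $\Sigma\subset\overline\Omega$, let $\mathcal D_\Sigma$ consist of the fields of $\mathcal D$ that vanish near $\Sigma$, and let $X_\Sigma$ be its closure in $H^1$. We set
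$$\operatorname{cap}\Sigma=\inf\Big\{\int_\Omega(|\nabla\psi|^2+\psi^2)\,dx:\ \psi\in C^\infty(\mathbb R^n),\ \psi\ge1\text{ on }\Sigma\Big\}.$$

Given $\omega\subset\Omega$ and a load $F$, let $\mathcal A(\omega,F,\Sigma)$ be the set of stresses $\tau\in L^1(\Omega;\mathbb S)$ which vanish outside $\omega$ and satisfy $\int\tau\cdot e(u)=\langle F,u\rangle$ for all $u\in\mathcal D_\Sigma$. The compliance is
$$c(\omega,F,\Sigma)=\sup_{u\in\mathcal D_\Sigma}\Big\{\langle F,u\rangle-\int_\omega j(e(u))\Big\}=\inf_{\tau\in\mathcal A(\omega,F,\Sigma)}\int_\Omega j^*(\tau).\tag{2.1}$$

**Rescaled problem.** The parameter $\varepsilon$ runs through a sequence tending to $0$, and the data $F_\varepsilon,\Sigma_\varepsilon$ may depend on it. Let $\mathcal P$ be the set of probability measures on $\overline\Omega$, with the weak topology. We put
$$c_\varepsilon(\mu)=\varepsilon\,c(\omega,F_\varepsilon,\Sigma_\varepsilon)\quad\text{if }\mu=\varepsilon^{-1}1_\omega\,dx,\ \ \omega\subset\Omega\text{ open},\ |\omega|=\varepsilon,\tag{2.2}$$
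and $c_\varepsilon=+\infty$ elsewhere on $\mathcal P$. Bouchitté's integrand is
$$\bar j(z)=\sup\{z\cdot\xi-j^*(\xi):\ \xi\in\mathbb S,\ \det\xi=0\}.\tag{2.3}$$
It is convex, 2-homogeneous and comparable to $|z|^2$. Its conjugate $\bar j^*(\tau)$ is the minimum of $\sum\lambda_ij^*(\xi_i)$ over the finite convex combinations $\tau=\sum\lambda_i\xi_i$ of singular matrices.

Let $M$ be a Radon measure on $\overline\Omega\setminus\Sigma$ with values in the positive semidefinite symmetric matrices. For continuous $u$ we set
$$\Phi(u)=\frac12\int_{\overline\Omega\setminus\Sigma}u\cdot dM\,u\in[0,+\infty].$$
This is the energy of a distribution of springs. The limit functionals will be
$$E(\mu;G,\Sigma,M)=\sup_{u\in\mathcal D_\Sigma}\Big\{\langle G,u\rangle-\int\bar j(e(u))\,d\mu-\Phi(u)\Big\}.\tag{2.4}$$

The functional conjectured in [7] is $E(\cdot\,;F,\Sigma,0)$. There the test fields only have to vanish on $\Sigma$, but for a finite measure $F$ this changes neither $c$ nor $E$. Indeed, cut such a field $u$ off at distance $\delta$ from $\Sigma$. As $\delta\to0$, the new fields tend to $u$ uniformly, and their strains tend boundedly to $1_{\overline\Omega\setminus\Sigma}\,e(u)$.

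**Limit of the supports.** Write $X_\varepsilon=X_{\Sigma_\varepsilon}$, and let $P_\varepsilon$ be the orthogonal projection of $H^1$ onto $X_\varepsilon^\perp$. Thus $P_\varepsilon u$ is the field of least norm that agrees with $u$ on $\Sigma_\varepsilon$. We write $\Sigma_\varepsilon\to(\Sigma,M)$ when the following two conditions hold.

**(S1)** If $x\in\Sigma$, then $\varepsilon^{-1}\operatorname{cap}(\Sigma_\varepsilon\cap\overline B(x,r))\to\infty$ for every $r>0$. If $x\in\overline\Omega\setminus\Sigma$, this ratio is bounded for some $r>0$.

**(S2)** For every $u\in\mathcal D_\Sigma$, $\ \frac1{2\varepsilon}\|P_\varepsilon u\|^2\to\Phi(u)$.

Rigid motions are dealt with by the following assumption.

**(R)** Either $0$ is the only rigid motion $u$ with $u=0$ on $\Sigma$ and $\Phi(u)=0$, or for every $\varepsilon$ we have $\operatorname{cap}\Sigma_\varepsilon=0$ and $F_\varepsilon$ vanishes on rigid motions.

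In the main theorem we discard the part of $F_\varepsilon$ carried by $\Sigma_\varepsilon$, since it does no work. We set
$$\kappa_\varepsilon=\sup_{w\in\mathcal D_{\Sigma_\varepsilon}}\Big\{\langle F_\varepsilon,w\rangle-\frac1{2\varepsilon}\|w\|^2\Big\}.\tag{2.5}$$
If $\kappa_\varepsilon$ is finite, $F_\varepsilon$ extends continuously to $X_\varepsilon$.

**Theorem 2.1.** *Let $\Sigma_\varepsilon$ be compact subsets of $\overline\Omega$. Let $F_\varepsilon$ be vector measures on $\overline\Omega\setminus\Sigma_\varepsilon$ with bounded total variations.*

*i) Along a subsequence, $\Sigma_\varepsilon\to(\Sigma,M)$ and $\kappa_\varepsilon\to\kappa\in[0,+\infty]$. If $\kappa<\infty$, the subsequence can be chosen so that, for some vector Radon measure $G$ on $\overline\Omega\setminus\Sigma$,*
$$\langle F_\varepsilon,u-P_\varepsilon u\rangle\to\langle G,u\rangle\qquad\text{for all }u\in\mathcal D_\Sigma.\tag{2.6}$$

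*ii) Consider any subsequence as in i). If $\kappa=+\infty$, then $c_\varepsilon\to+\infty$ uniformly. If $\kappa<\infty$ and (R) holds, then*
$$\Gamma\text{-}\lim c_\varepsilon=\kappa+E(\cdot\,;G,\Sigma,M)\quad\text{on }\mathcal P.$$
*The lower bound holds without (R).*

The quantities $\kappa,G,\Sigma,M$ come from linear problems in the full body $\Omega$. In particular they do not depend on the design.

When $\kappa=+\infty$, a design can still be judged by the way it modifies the stress created by the load. Consider loads of the form
$$\langle F_\varepsilon,u\rangle=\int_\Omega\big(\sigma_\varepsilon\cdot e(u)+g_\varepsilon\cdot u\big)\,dx,\qquad\sigma_\varepsilon\in L^1(\Omega;\mathbb S),\quad g_\varepsilon\in L^2(\Omega;\mathbb R^n).\tag{2.7}$$
For $\mu$ and $\omega$ as in (2.2), the *renormalized compliance* is
$$\hat c_\varepsilon(\mu)=\varepsilon\inf\Big\{\int_\Omega j^*(\tau-\sigma_\varepsilon):\ \tau\in\mathcal A(\omega,F_\varepsilon,\Sigma_\varepsilon)\Big\},\tag{2.8}$$
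and $\hat c_\varepsilon=+\infty$ elsewhere. If $\sigma_\varepsilon=Ae(U_\varepsilon)$ with $U_\varepsilon\in X_\varepsilon$, expanding the square gives
$$c_\varepsilon=\hat c_\varepsilon+\varepsilon\Big(\langle F_\varepsilon,U_\varepsilon\rangle-\int_\Omega j(e(U_\varepsilon))\Big).\tag{2.9}$$
In this case the two functionals differ by a constant. But (2.8) keeps a meaning for loads of infinite energy.

**Theorem 2.2.** *Let $\Sigma_\varepsilon\to(\Sigma,M)$. Let $F_\varepsilon$ be given on $\mathcal D$ by (2.7), with $\sigma_\varepsilon\to\sigma$ in $L^1$ and $g_\varepsilon\to g$ in $L^2$, and let $F$ be the load defined by $(\sigma,g)$. If (R) holds, then*
$$\Gamma\text{-}\lim\hat c_\varepsilon=E(\cdot\,;F,\Sigma,M)\quad\text{on }\mathcal P.$$
*The lower bound holds without (R).*

We first apply these theorems to the fixed data of [7]. Denote by $\Sigma^*$ the set of points $x$ such that $\operatorname{cap}(\Sigma\cap\overline B(x,r))>0$ for all $r>0$.

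**Corollary 2.3.** *Let $\Sigma_\varepsilon=\Sigma$ be any compact subset of $\overline\Omega$, and let $F_\varepsilon=F$ be any finite vector measure on $\overline\Omega\setminus\Sigma$.*

*i) If $F$ is continuous on $\mathcal D_\Sigma$ for the $H^1$ norm, then $\Gamma\text{-}\lim c_\varepsilon=E(\cdot\,;F,\Sigma^*,0)$. Otherwise $c_\varepsilon\equiv+\infty$.*

*ii) In all cases $F$ can be written on $\mathcal D$ in the form (2.7), with a fixed pair $(\sigma,g)$. For every such pair, $\Gamma\text{-}\lim\hat c_\varepsilon=E(\cdot\,;F,\Sigma^*,0)$.*

For interior loads the constant is explicit, and no bound on it is needed. Let $\mathcal N$ be the fundamental matrix of $-\operatorname{div}Ae(\cdot)$ in $\mathbb R^n$.

**Corollary 2.4.** *Let $\Sigma_\varepsilon\to(\Sigma,M)$. Let $F_\varepsilon$ be measures in $H^{-1}(\mathbb R^n)$ which converge weakly, as measures, to $F$. Assume that they are carried by a fixed compact subset of $\Omega$ lying at a positive distance from $\bigcup_\varepsilon\Sigma_\varepsilon$, and that (R) holds. Then*
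$$\Gamma\text{-}\lim\Big(c_\varepsilon-\frac\varepsilon2\langle F_\varepsilon,\mathcal N*F_\varepsilon\rangle\Big)=E(\cdot\,;F,\Sigma,M).$$

Such loads may therefore concentrate at any speed without changing the limit design problem. The same is not true of the supports.

**Corollary 2.5.** *Let $\Sigma_\varepsilon$ converge in the Hausdorff distance to a set $\Sigma_0$ which lies in no affine subspace of dimension $n-2$. Then $c_\varepsilon$ $\Gamma$-converges to $E(\cdot\,;F,\Sigma_0,0)$ for every fixed $F\in L^2(\Omega;\mathbb R^n)$ if and only if*
$$\varepsilon^{-1}\operatorname{cap}(\Sigma_\varepsilon\cap\overline B(x,r))\to\infty\qquad\text{for all }x\in\Sigma_0,\ r>0.$$

**Example 2.6.** Let $n\ge3$, and let $x_1,\dots,x_m\in\Omega$ lie in no affine subspace of dimension $n-2$. Take $\Sigma_\varepsilon=\bigcup_i\overline B(x_i,r_\varepsilon)$, where $r_\varepsilon\to0$ and $r_\varepsilon^{n-2}/\varepsilon\to\lambda$. Define a positive definite matrix $\mathsf C$ by
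$$\tfrac12\mathsf Cb\cdot b=\inf\Big\{\int_{\mathbb R^n}j(e(w)):\ w\in\mathcal D,\ w=b\text{ near }\overline B(0,1)\Big\}.$$

a) If $\lambda=+\infty$, then $\Sigma=\{x_1,\dots,x_m\}$ and $M=0$. We obtain the pinned supports of Michell's theory.

b) If $\lambda<+\infty$, then $\Sigma=\emptyset$ and $\Phi(u)=\frac\lambda2\sum_i\mathsf Cu(x_i)\cdot u(x_i)$.

Condition (R) holds whenever $\lambda>0$. In dimension three the critical radius is of order $\varepsilon$, far below the thickness $\sqrt\varepsilon$ of a single bar of volume $\varepsilon$.

**Remark 2.7.** Since $\mathcal P$ is compact, each of these $\Gamma$-limits gives the convergence of the infima. When their limit is finite, almost optimal designs accumulate at minimizers of $E$. By the minimax theorem,
$$\min_{\mathcal P}E(\cdot\,;G,\Sigma,M)=\sup_{u\in\mathcal D_\Sigma}\Big\{\langle G,u\rangle-\max_{\overline\Omega}\bar j(e(u))-\Phi(u)\Big\}.\tag{2.10}$$
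For $M=0$ this is the Monge–Kantorovich problem of [7, 8].

## 3. Stiffness of small supports

We begin with an integral representation of classical type (see [19]).

**Lemma 3.1.** *There are linear operators $\mathcal K$ and $\mathcal K_0$ such that*
$$\phi=\mathcal Ke(\phi)+\mathcal K_0\phi\qquad\text{for all }\phi\in H^1.\tag{3.1}$$
*The operator $\mathcal K$ is bounded from $L^q(\Omega;\mathbb S)$ to $W^{1,q}$ for $1<q<\infty$, and $\mathcal K_0$ is bounded from $L^1$ to $C^1(\overline\Omega)$. Moreover, for $|x-y|\le\frac12$,*
$$|\mathcal KY(x)-\mathcal KY(y)|\le C\|Y\|_\infty\,|x-y|\log\frac1{|x-y|}.$$

*Proof.* Take a finite partition of unity $(\varphi_m)$ near $\overline\Omega$, smooth and compactly supported, and open cones $\mathcal C_m$ of height $t_0$, such that $x+\mathcal C_m\subset\Omega$ for $x\in\overline\Omega\cap\operatorname{spt}\varphi_m$. Let $\beta\in C_c^\infty([0,t_0))$ equal $1$ near $0$. For such $x$, for smooth $\phi$, and for a unit direction $\nu$ of $\mathcal C_m$,
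$$\phi(x)\cdot\nu=-\int_0^{t_0}\big[\beta(t)\,e(\phi)(x+t\nu)\nu\cdot\nu+\beta'(t)\,\phi(x+t\nu)\cdot\nu\big]\,dt.$$
Choose a smooth vector field $h(\nu)$, supported in these directions, with $\int h(\nu)\otimes\nu\,d\nu=I$. Multiplying by $h$ and integrating gives
$$\phi(x)=\big(k_m*e(\phi)\big)(x)+(k_m^0*\phi)(x),$$
where the data are extended by zero outside $\Omega$. Both kernels have compact support, and $k_m^0$ is smooth. The kernel $k_m$ is smooth away from $0$ and homogeneous of degree $1-n$ near $0$.

Put $\mathcal KY=\sum\varphi_m\,(k_m*Y)$ and $\mathcal K_0\phi=\sum\varphi_m\,(k_m^0*\phi)$. The bounds follow from the Calderón–Zygmund theorem and from $\int|k_m(\cdot+y)-k_m|\le C|y|\log(1/|y|)$. The identity extends to $H^1$ by density. ∎

We shall use two rules for the spaces $X_\varepsilon$. First, $X_\varepsilon$ is stable under multiplication by smooth functions. Second, if $\phi-\phi'\in X_\varepsilon$ and $T$ is smooth with bounded gradient, then $T(\phi)-T(\phi')\in X_\varepsilon$; the same holds for maps $T$ of several arguments. Both rules follow by approximation, since every $H^1$ field that vanishes near $\Sigma_\varepsilon$ belongs to $X_\varepsilon$.

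Fix $s=2n/(n-1)$, so that $H^1\subset L^s$, and fix $p=2n+3$. We call a sequence $h_\varepsilon\in H^1$ *concentrated* if $\|h_\varepsilon\|^2\le C\varepsilon$ and there are sets $S_\varepsilon\subset\Omega$ with
$$|S_\varepsilon|\le C\varepsilon^{1+1/n},\qquad\int_{\Omega\setminus S_\varepsilon}|e(h_\varepsilon)|^2+\int_\Omega|h_\varepsilon|^2=o(\varepsilon).\tag{3.2}$$
Suppose that $\|f_\varepsilon\|_2\le C\sqrt\varepsilon$, and that either $\|f_\varepsilon\|_p\le C$ or $\|f_\varepsilon\|_s\le C\sqrt\varepsilon$. Since $(1+\frac1n)(1-\frac2p)>1$, Hölder's inequality gives $\int_{S_\varepsilon}|f_\varepsilon|^2=o(\varepsilon)$. Hence, for a concentrated sequence,
$$\int_\Omega|e(h_\varepsilon)|\,|f_\varepsilon|=o(\varepsilon).\tag{3.3}$$

Assume now (S1), and let $Q\subset\overline\Omega\setminus\Sigma$ be compact. A finite covering gives $\operatorname{cap}(\Sigma_\varepsilon\cap Q)\le C\varepsilon$. Compose an almost optimal function for this capacity with a smooth function equal to $0$ below $\frac13$ and to $1$ above $\frac23$. Using the Sobolev inequality, we obtain smooth functions $\psi_\varepsilon$ with
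$$0\le\psi_\varepsilon\le1,\quad\psi_\varepsilon=1\text{ near }\Sigma_\varepsilon\cap Q,\quad\|\nabla\psi_\varepsilon\|_2^2\le C\varepsilon,\quad|\Omega\cap\{\psi_\varepsilon>0\}|\le C\varepsilon^{s/2}.$$
If $u\in W^{1,p}$ is supported in $Q$, then $(1-\psi_\varepsilon)u\in X_\varepsilon$. Since $s/2>1+1/n$, it follows that
$$\|P_\varepsilon u\|\le\|\psi_\varepsilon u\|\le\sqrt\varepsilon\,\big(C_Q\|u\|_\infty+o(1)\|u\|_{W^{1,p}}\big).\tag{3.4}$$

The next lemma shows where the extra energy lives.

**Lemma 3.2.** *Assume (S1), and let $u\in\mathcal D_\Sigma$. Suppose that $h_\varepsilon-u\in X_\varepsilon$, that $\|h_\varepsilon\|^2\le C\varepsilon$, and that $|a(h_\varepsilon,\phi)|\le C\varepsilon\|\phi\|_\infty$ for all bounded $\phi\in X_\varepsilon$. Let $\psi_\varepsilon$ correspond to $Q=\overline\Omega\cap\operatorname{spt}u$, with $\psi_\varepsilon=0$ if $u=0$. Then, for $0<\delta<\frac12$,*
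$$\int_{\{|h_\varepsilon|\le\delta\}}(1-\psi_\varepsilon)\big(|e(h_\varepsilon)|^2+|h_\varepsilon|^2\big)\le\frac{C\varepsilon}{|\log\delta|},\tag{3.5}$$
*and $h_\varepsilon$ is concentrated. In particular $P_\varepsilon u$ is concentrated.*

*Proof.* Choose a smooth $\chi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,\delta]$ and to $0$ beyond $\sqrt\delta$, with $t|\chi'(t)|\le C/|\log\delta|$. Put
$$\phi=(1-\psi_\varepsilon)\chi(|h_\varepsilon|)h_\varepsilon.$$
The field $(1-\psi_\varepsilon)\chi(|u|)u$ vanishes near $\Sigma_\varepsilon$, so the two rules give $\phi\in X_\varepsilon$. Moreover $|\phi|\le\sqrt\delta$, and
$$\big|e(\phi)-(1-\psi_\varepsilon)\chi(|h_\varepsilon|)e(h_\varepsilon)\big|\le\sqrt\delta\,|\nabla\psi_\varepsilon|+\frac{C|\nabla h_\varepsilon|}{|\log\delta|}.$$
The inequality $a(h_\varepsilon,\phi)\le C\varepsilon\sqrt\delta$ now yields (3.5).

Take $\delta=1/|\log\varepsilon|$ and $S_\varepsilon=\{\psi_\varepsilon>0\}\cup\{|h_\varepsilon|>\delta\}$. Then $|S_\varepsilon|\le C\delta^{-s}\varepsilon^{s/2}\le C\varepsilon^{1+1/n}$. Also $\int_{S_\varepsilon}|h_\varepsilon|^2=o(\varepsilon)$, because $\|h_\varepsilon\|_s\le C\sqrt\varepsilon$. This proves (3.2).

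Finally, $P_\varepsilon u$ satisfies the hypotheses, by (3.4) and because it is orthogonal to $X_\varepsilon$. ∎

**Lemma 3.3.** *Every sequence of compact sets $\Sigma_\varepsilon\subset\overline\Omega$ has a subsequence such that $\Sigma_\varepsilon\to(\Sigma,M)$. Moreover, assume (S1), and let $v\in\mathcal D_\Sigma$, $\varphi\in C^\infty(\mathbb R^n)$ and $\|w_\varepsilon\|\le C\sqrt\varepsilon$. Then*
$$a(P_\varepsilon(\varphi v),w_\varepsilon)=a(P_\varepsilon v,\varphi w_\varepsilon)+o(\varepsilon).\tag{3.6}$$

*Proof.* We start with (3.6). Since $P_\varepsilon v$ is concentrated, the Leibniz rule, (3.2) and (3.3) give
$$a(\varphi P_\varepsilon v,w_\varepsilon)=a(P_\varepsilon v,\varphi w_\varepsilon)+o(\varepsilon).$$
The field $d_\varepsilon=\varphi P_\varepsilon v-P_\varepsilon(\varphi v)$ belongs to $X_\varepsilon$ and is $O(\sqrt\varepsilon)$ in $H^1$. Therefore
$$\|d_\varepsilon\|^2=a(\varphi P_\varepsilon v,d_\varepsilon)=a(P_\varepsilon v,\varphi d_\varepsilon)+o(\varepsilon)=o(\varepsilon),$$
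and (3.6) follows.

Now extract a subsequence along which $\varepsilon^{-1}\operatorname{cap}(\Sigma_\varepsilon\cap\overline B)$ has a limit in $[0,\infty]$ for each rational open ball $B$. Remove from $\overline\Omega$ the balls for which this limit is finite. The remaining compact set $\Sigma$ satisfies (S1).

By (3.4) and a diagonal argument, we may assume that $\varepsilon^{-1}a(P_\varepsilon u,P_\varepsilon v)$ has a limit $\mathcal B(u,v)$ for all $u,v\in\mathcal D_\Sigma$. This form is symmetric and nonnegative, and $\mathcal B(u,u)\le C_Q^2\|u\|_\infty^2$ for $u$ supported in $Q$. Taking $w_\varepsilon=P_\varepsilon u$ in (3.6) gives $\mathcal B(\varphi v,u)=\mathcal B(v,\varphi u)$.

Let $(\mathbf e_i)$ be the canonical basis, and let $\varphi,\zeta$ be scalar test functions vanishing near $\Sigma$, with $\zeta=1$ on $\operatorname{spt}\varphi$. By the last identity, $M_{ik}(\varphi)=\mathcal B(\varphi\mathbf e_i,\zeta\mathbf e_k)$ does not depend on $\zeta$ and is symmetric in $i,k$. It defines a Radon measure on $\overline\Omega\setminus\Sigma$, and $\mathcal B(u,v)=\int u\cdot dM\,v$. Finally, $M$ is positive semidefinite because $\mathcal B$ is nonnegative. ∎

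From now on we assume that $\Sigma_\varepsilon\to(\Sigma,M)$. We call a sequence, or a subsequence, $\phi_\varepsilon\in X_\varepsilon$ *tame* if
$$e(\phi_\varepsilon)=Y_\varepsilon+Z_\varepsilon,\qquad\|\phi_\varepsilon\|_1+\|Y_\varepsilon\|_\infty+\varepsilon^{-1/2}\|Z_\varepsilon\|_2\le C.$$
Put $u_\varepsilon=\mathcal KY_\varepsilon+\mathcal K_0\phi_\varepsilon$ and $w_\varepsilon=\mathcal KZ_\varepsilon$. Lemma 3.1 gives
$$\phi_\varepsilon=u_\varepsilon+w_\varepsilon,\qquad\|u_\varepsilon\|_{W^{1,p}}\le C,\qquad\|w_\varepsilon\|\le C\sqrt\varepsilon.\tag{3.7}$$
Along a subsequence, $u_\varepsilon$ converges uniformly to some $u$, and $Y_\varepsilon$ converges weakly* in $L^\infty$ to $e(u)$. We call $u$ the limit of this subsequence.

**Lemma 3.4.** *If a tame sequence has limit $u$, then $u=0$ on $\Sigma$ and*
$$\Phi(u)\le\liminf\frac1\varepsilon\int_\Omega j(Z_\varepsilon).$$

*Proof.* Suppose that $u(x)\ne0$. For some vector $b$, some $r>0$ and all small $\varepsilon$, we have $u_\varepsilon\cdot b\ge2$ on $\overline\Omega\cap\overline B(x,r)$. Approximate $\phi_\varepsilon$ by elements of $\mathcal D_{\Sigma_\varepsilon}$, and $u_\varepsilon$ by smooth fields in $W^{1,p}$. This shows that $-w_\varepsilon\cdot b$ is an $H^1$ limit of smooth functions which are at least $1$ on $\Sigma_\varepsilon\cap\overline B(x,r)$. The capacity of this set is thus $O(\varepsilon)$, and $x\notin\Sigma$.

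Next let $v\in\mathcal D_\Sigma$ and $h_\varepsilon=P_\varepsilon v$. By convexity,
$$j(Z_\varepsilon)\ge-Ae(h_\varepsilon)\cdot Z_\varepsilon-j(e(h_\varepsilon)).$$
The field $Z_\varepsilon-e(w_\varepsilon)=e(u_\varepsilon)-Y_\varepsilon$ is $O(\sqrt\varepsilon)$ in $L^2$ and bounded in $L^p$. Hence (3.2), (3.3) and (S2) give
$$\frac1\varepsilon\int_\Omega j(Z_\varepsilon)\ge-\frac1\varepsilon a(h_\varepsilon,w_\varepsilon)-\Phi(v)+o(1).$$
Let $\zeta$ be smooth, equal to $0$ near $\Sigma$ and to $1$ on $\operatorname{spt}v$. By (3.6), and since $\zeta\phi_\varepsilon\in X_\varepsilon$,
$$-a(h_\varepsilon,w_\varepsilon)=-a(h_\varepsilon,\zeta w_\varepsilon)+o(\varepsilon)=a\big(P_\varepsilon v,P_\varepsilon(\zeta u_\varepsilon)\big)+o(\varepsilon).$$
Compare $u_\varepsilon$ with a smooth field uniformly close to $u$, and use (3.4) and (S2). We find that the right side, divided by $\varepsilon$, tends to $\int v\cdot dM\,u$. The lower limit in the statement is therefore at least $\int v\cdot dM\,u-\Phi(v)$.

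Let $v$ approach $\zeta'u$ uniformly, with supports in a fixed compact set disjoint from $\Sigma$, where $\zeta'$ is a cutoff. Then let $\zeta'$ increase to $1$ on $\overline\Omega\setminus\Sigma$. The last expression tends to $\Phi(u)$. ∎

The next two sections deal with a special class of loads. We say that $L_\varepsilon\in(H^1)'$ is *mild with limit $G$* if:

**(L1)** $\varepsilon\|L_\varepsilon\|_{(H^1)'}^2\to0$;

**(L2)** $L_\varepsilon(v)\to\langle G,v\rangle$ for all $v\in\mathcal D_\Sigma$;

**(L3)** $L_\varepsilon(\phi_\varepsilon)\to0$ for every tame sequence that tends to $0$ in $L^1$.

For such loads we write $E(\mu)=E(\mu;G,\Sigma,M)$.

## 4. Upperbound inequality and layered structures

This section is devoted to the following result.

**Proposition 4.1.** *Let $L_\varepsilon$ be mild with limit $G$, and assume (R) for these loads. Let $\mu\in\mathcal P$, and let $S_\varepsilon\subset\Omega$ be open sets with $|S_\varepsilon|=o(\varepsilon)$. For small $\varepsilon$ there are open sets $\omega_\varepsilon$ with $S_\varepsilon\subset\omega_\varepsilon\subset\Omega$ and $|\omega_\varepsilon|=\varepsilon$, such that*
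$$\varepsilon^{-1}1_{\omega_\varepsilon}\rightharpoonup\mu,\qquad\limsup\varepsilon\,c(\omega_\varepsilon,L_\varepsilon,\Sigma_\varepsilon)\le E(\mu).$$

We need two lemmas. The first one builds sets out of a volume fraction, which need not be small.

**Lemma 4.2.** *Let $\tau\in L^2(\Omega;\mathbb S)$, and let $\theta\in L^1(\Omega)$ be bounded below by a positive constant. There are open sets $\omega_k\subset\Omega$, and stresses $\tau_k$ vanishing outside $\omega_k$, such that $\int(\tau_k-\tau)\cdot e(\phi)=0$ for all $\phi\in H^1$ and*
$$\limsup_k\int_\Omega j^*(\tau_k)\le\int_\Omega j^*(\tau)+\int_\Omega\frac{\bar j^*(\tau)}\theta.$$
*Moreover $1_{\omega_k}$ converges weakly\* to a function $\theta'$ with $1-e^{-\theta}\le\theta'\le\theta$.*

*Proof. Step 1.* We first prove the statement with a weaker form of equilibrium, namely that $\phi\mapsto\int(\tau_k-\tau)\cdot e(\phi)$ tends to $0$ in $(H^1)'$.

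Averaging $\tau$ and $\theta$ over the cells of a fine grid does not increase the right side, by convexity. By a diagonal argument we may therefore suppose that both are constant on each cell $U$, the intersection of $\Omega$ with an open cube. If $\theta\ge1$ on $U$, we fill $U$ and keep $\tau$.

Otherwise write $\tau=\sum\lambda_i\xi_i$, with $\xi_i$ singular and $\sum\lambda_ij^*(\xi_i)=\bar j^*(\tau)$. Choose vectors $q_i\in\ker\xi_i$ that are linearly independent over $\mathbb Q$. Let $\chi_i$ be the characteristic function of the layers
$$\{x:\ kq_i\cdot x\in(0,\theta\lambda_i)+\mathbb Z\}.$$
In $U$, let $\omega_k$ be the union of these layers, and put $\tau_k=\theta^{-1}\sum\chi_i\xi_i$. By Weyl's equidistribution theorem the $\chi_i$ become independent as $k\to\infty$. Thus, in the weak* sense,
$$\tau_k\rightharpoonup\tau,\qquad1_{\omega_k}\rightharpoonup1-\prod_i(1-\theta\lambda_i),\qquad j^*(\tau_k)\rightharpoonup j^*(\tau)+\frac1\theta\sum_i\lambda_i(1-\theta\lambda_i)j^*(\xi_i).$$

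The field $\tau_k-\tau$ is bounded and divergence free in $U$. For $\zeta\in C_c^\infty(U)$ we therefore have
$$\int_U(\tau_k-\tau)\cdot e(\phi)=-\int_U(\tau_k-\tau)\nabla\zeta\cdot\phi+\int_U(1-\zeta)(\tau_k-\tau)\cdot e(\phi).$$
By Rellich's theorem, the first term tends to $0$ uniformly for $\|\phi\|\le1$. The second is at most $C\|1-\zeta\|_{L^2(U)}$, which can be made arbitrarily small.

*Step 2.* The residual load of Step 1 vanishes on rigid motions. By Korn's inequality it is represented by a stress $r_0$, with $m=\|r_0\|_2\to0$ as $k\to\infty$.

For $i=0,1,\dots$, apply Step 1 to $r_i$ with the constant fraction $m2^{-i}$, stopping if $r_i=0$. We obtain an open set of volume at most $Cm2^{-i}$. It carries a stress of norm at most $C(m2^{-i})^{-1/2}\|r_i\|_2$, and the new residual can be taken with $\|r_{i+1}\|_2\le\|r_i\|_2/2$.

The union of these sets has volume $O(m)$. The sum of these stresses has norm $O(\sqrt m)$ and carries exactly the same load as $r_0$. It suffices to add them to $\omega_k$ and $\tau_k$. ∎

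The second lemma is the reason why $\Sigma$ needs no regularity. Let $\mathcal U_R$ be the set of $u\in H^1$ such that $\|u\|_1+\|e(u)\|_\infty\le R$ and $u=0$ on $\Sigma$. These fields are continuous by Lemma 3.1.

**Lemma 4.3.** *Let $\mu\in\mathcal P$ and $R>0$. There are densities $\rho_i\rightharpoonup\mu$, each bounded above and below by positive constants, with the following property. To every $u\in\mathcal U_R$ one can associate fields $v_i\in\mathcal D_\Sigma$ such that, uniformly in $u$ as $i\to\infty$,*
$$\|v_i-u\|_\infty\to0,\qquad\|e(v_i)\|_\infty\le R+o(1),\qquad\Phi(v_i)\le\Phi(u)+o(1),$$
$$\int\bar j(e(v_i))\,d\mu\le\int_\Omega\rho_i\,\bar j(e(u))\,dx+o(1).$$

*Proof.* Let $d$ be the distance to $\Sigma$. By Lemma 3.1, the fields of $\mathcal U_R$ are equicontinuous and satisfy $|u|\le CRd\log(1/d)$ near $\Sigma$. Define
$$\zeta_i=2-\frac1i\log\log\frac1d\qquad\text{where }\exp(-e^{2i})\le d\le\exp(-e^i).$$
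Extend it by $0$ closer to $\Sigma$ and by $1$ farther away. If $\Sigma=\emptyset$, take $\zeta_i=1$. Then $|u||\nabla\zeta_i|\le CR/i$. Consequently $\tilde u=\zeta_iu$ satisfies
$$e(\tilde u)=\zeta_ie(u)+O(1/i),\qquad\|\tilde u-u\|_\infty\to0,\qquad\Phi(\tilde u)\le\Phi(u).$$

Take $\varphi_m$ and $\mathcal C_m$ as in the proof of Lemma 3.1, and smooth probability densities $\varrho_m$ with compact support in $\mathcal C_m$. Set
$$T_t\tilde u(x)=\sum_m\varphi_m(x)\,\tilde u_m(x),\qquad\tilde u_m(x)=\int\tilde u(x+ty)\varrho_m(y)\,dy.$$
For $x\in\overline\Omega$ this is the average of $\tilde u$ against a bounded probability density $k_t(x,\cdot)$ on $\Omega\cap B(x,Ct)$. On $\overline\Omega$ we have
$$e(T_t\tilde u)=T_te(\tilde u)+\sum_m\nabla\varphi_m\odot(\tilde u_m-\tilde u).$$

Fix $i$ and let $t\to0$. The last sum and $T_t\tilde u-\tilde u$ tend to $0$ uniformly on $\overline\Omega$, and uniformly in $u\in\mathcal U_R$. Moreover $T_t\tilde u$ vanishes on a fixed neighbourhood of $\Sigma$, outside which $M$ is finite. Hence $\Phi(T_t\tilde u)-\Phi(\tilde u)\to0$, again uniformly in $u$.

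Choose $t_i\to0$ small enough, and put
$$v_i=T_{t_i}\tilde u,\qquad\rho_i(y)=t_i+\int k_{t_i}(x,y)\,d\mu(x).$$
The last inequality of the lemma follows from Jensen's inequality and from $\bar j(\zeta_iz)\le\bar j(z)$. ∎

**Proof of Proposition 4.1.** We may suppose that $E(\mu)<\infty$, since otherwise any approximation of $\mu$ by admissible sets will do. For $K>0$, and for a density $\rho$ bounded above and below by positive constants, set
$$V_\varepsilon(\rho,K)=\sup\Big\{L_\varepsilon(\phi)-\int_\Omega\rho\,\bar j(Y)-\frac1\varepsilon\int_\Omega j(Z):\ \phi\in X_\varepsilon,\ e(\phi)=Y+Z,\ |Y|\le K\Big\}.$$

*Step 1: a priori bounds.* We claim that, for small $\varepsilon$, every $\phi\in X_\varepsilon$ with $e(\phi)=Y+Z$ satisfies
$$\|\phi\|_1+|L_\varepsilon(\phi)|\le C\big(\|Y\|_\infty+\varepsilon^{-1/2}\|Z\|_2\big).\tag{4.1}$$
In the second case of (R) we have $X_\varepsilon=H^1$, and (4.1) is understood after subtracting a rigid motion from $\phi$. The bound on $\|\phi\|_1$ is then Korn's inequality.

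In the first case, suppose that the bound on $\|\phi\|_1$ fails. There is then a tame subsequence with $\|\phi_\varepsilon\|_1=1$, $\|Y_\varepsilon\|_\infty\to0$ and $\|Z_\varepsilon\|_2=o(\sqrt\varepsilon)$. Its limit is a nonzero rigid motion, and Lemma 3.4 contradicts (R).

In both cases, if the bound on $L_\varepsilon$ failed, we would obtain a tame subsequence tending to $0$ with $L_\varepsilon(\phi_\varepsilon)=1$. This contradicts (L3), and (4.1) is proved.

It follows that $V_\varepsilon(\rho,K)$ is finite. The competitors with nonnegative value are tame, with a bound $R$ that depends on $K$ but not on $\rho$.

*Step 2: passage to the limit.* Let $\rho_i$ be given by Lemma 4.3 for this $R$. We claim that
$$\limsup_i\,\limsup_\varepsilon V_\varepsilon(\rho_i,K)\le E(\mu).\tag{4.2}$$
Fix $i$. Take a subsequence realizing the inner upper limit, and almost maximizers $\phi_\varepsilon^i$ with a limit $u_i$, such that $L_\varepsilon(\phi_\varepsilon^i)\to\ell_i$. By Lemma 3.4, $u_i\in\mathcal U_R$ and $\Phi(u_i)\le CR^2$. Let $v_i$ be the field of index $i$ associated with $u_i$ by Lemma 4.3. Convexity and the two lemmas give
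$$\limsup_\varepsilon V_\varepsilon(\rho_i,K)\le\ell_i-\int_\Omega\rho_i\,\bar j(e(u_i))-\Phi(u_i)\le\ell_i-\langle G,v_i\rangle+E(\mu)+o(1).$$

It remains to show that $\ell_i-\langle G,v_i\rangle\to0$. By (L1), (L2) and (S2), we can choose $\varepsilon_i\downarrow0$, with $\varepsilon_i$ in the $i$-th subsequence, such that $\|P_{\varepsilon_i}v_i\|^2\le\varepsilon_i(2\Phi(v_i)+1)$ and
$$\|\phi_{\varepsilon_i}^i-u_i\|_1+|L_{\varepsilon_i}(\phi_{\varepsilon_i}^i)-\ell_i|+|L_{\varepsilon_i}(v_i-P_{\varepsilon_i}v_i)-\langle G,v_i\rangle|\le\frac1i.$$
The fields $\phi_{\varepsilon_i}^i-v_i+P_{\varepsilon_i}v_i\in X_{\varepsilon_i}$ are tame and tend to $0$ in $L^1$. Thus (L3) proves (4.2).

A diagonal argument now gives $K_\varepsilon\to\infty$ and densities $\rho_\varepsilon^0\rightharpoonup\mu$ such that
$$\varepsilon\|\rho_\varepsilon^0\|_\infty\to0,\qquad\limsup V_\varepsilon\le E(\mu),\quad\text{where }V_\varepsilon=V_\varepsilon(\rho_\varepsilon^0,K_\varepsilon).$$

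*Step 3: construction of the sets.* The integrand
$$z\mapsto\min_{|y|\le K_\varepsilon}\big\{\rho_\varepsilon^0\,\bar j(y)+\varepsilon^{-1}j(z-y)\big\}$$
is convex and has quadratic growth. Its conjugate is
$$\tau\mapsto\varepsilon j^*(\tau)+\min_{\tau'+\tau''=\tau}\big\{\bar j^*(\tau')/\rho_\varepsilon^0+K_\varepsilon|\tau''|\big\}.$$
By Fenchel–Rockafellar duality, there is $\tau_\varepsilon=\tau_\varepsilon'+\tau_\varepsilon''\in\mathcal A(\Omega,L_\varepsilon,\Sigma_\varepsilon)$ with
$$\int_\Omega\Big(\varepsilon j^*(\tau_\varepsilon)+\frac{\bar j^*(\tau_\varepsilon')}{\rho_\varepsilon^0}+K_\varepsilon|\tau_\varepsilon''|\Big)=V_\varepsilon.$$

Put $\rho_\varepsilon=\rho_\varepsilon^0+|\tau_\varepsilon''|$. Then $\|\rho_\varepsilon-\rho_\varepsilon^0\|_1\le V_\varepsilon/K_\varepsilon\to0$. The function $(\tau,\rho)\mapsto\bar j^*(\tau)/\rho$ is subadditive, and $\bar j^*(\xi)\le K_\varepsilon|\xi|^2$ for small $\varepsilon$. Hence
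$$\varepsilon\int_\Omega j^*(\tau_\varepsilon)+\int_\Omega\frac{\bar j^*(\tau_\varepsilon)}{\rho_\varepsilon}\le V_\varepsilon.$$

Choose $\lambda_\varepsilon\to1$ with $\lambda_\varepsilon\varepsilon\int\rho_\varepsilon+|S_\varepsilon|<\varepsilon$. Apply Lemma 4.2 to $\tau_\varepsilon$ and $\theta=\lambda_\varepsilon\varepsilon\rho_\varepsilon$. Since $\varepsilon\|\rho_\varepsilon^0\|_\infty\to0$, the bounds on $\theta'$ imply that $\|\theta'/\varepsilon-\rho_\varepsilon^0\|_1\to0$.

For each $\varepsilon$, take a set of the lemma with $k$ large enough and add $S_\varepsilon$ to it. The resulting sets have volume less than $\varepsilon$, and they satisfy the two limit relations of the proposition. The missing volume is $o(\varepsilon)$. We supply it by adding the intersection of $\Omega$ with a ball of suitable radius, which does not increase the compliance. ∎

## 5. Lowerbound inequality

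We use the theorem of Tartar [20] and Gérard [15] in the following form. Let $b_\varepsilon\rightharpoonup0$ in $L^2(\mathbb R^n)$. Along a subsequence, there is a nonnegative measure $\gamma$ on $\mathbb R^n\times S^{n-1}$ such that
$$\int\widehat{\varphi_1b_\varepsilon}\ \overline{\widehat{\varphi_2b_\varepsilon}}\ \psi(\eta/|\eta|)\,d\eta\to\int\varphi_1\overline{\varphi_2}\,\psi\,d\gamma\tag{5.1}$$
for all $\varphi_1,\varphi_2\in C_c(\mathbb R^n)$ and $\psi\in C(S^{n-1})$.

**Proposition 5.1.** *Let $L_\varepsilon$ satisfy (L1) and (L2). If $\omega_\varepsilon\subset\Omega$ and $\varepsilon^{-1}1_{\omega_\varepsilon}\rightharpoonup\mu$, then*
$$\liminf\varepsilon\,c(\omega_\varepsilon,L_\varepsilon,\Sigma_\varepsilon)\ge E(\mu).$$

*Proof.* Pass to a subsequence realizing the lower limit. Apply (5.1) to $b_\varepsilon=\varepsilon^{-1/2}1_{\omega_\varepsilon}$, which tends weakly to $0$ in $L^2$. The choice $\psi=1$ shows that the first marginal of $\gamma$ is $\mu$. For a unit vector $\nu$, set
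$$j_\nu(z)=\min_{b\in\mathbb R^n}j(z+b\odot\nu)=\max_{\xi\nu=0}\{z\cdot\xi-j^*(\xi)\}\le\bar j(z).$$
The minimizer is $b(\nu)z$, where $b(\nu)$ is a linear map, smooth and odd in $\nu$.

Fix $u\in\mathcal D_\Sigma$ and put $f_\varepsilon=1_{\omega_\varepsilon}e(u)$. Define a field $y_\varepsilon$ on $\mathbb R^n$, with zero mean on $\Omega$, by
$$\widehat{\nabla y_\varepsilon}(\eta)=\big(b(\nu)\hat f_\varepsilon(\eta)\big)\otimes\nu,\qquad\nu=\eta/|\eta|.$$
Plancherel's identity and (5.1) give
$$\frac1\varepsilon\int_{\mathbb R^n}j(f_\varepsilon+e(y_\varepsilon))\to\int j_\nu(e(u))\,d\gamma\le\int\bar j(e(u))\,d\mu.\tag{5.2}$$
By Mikhlin's theorem, $\|\nabla y_\varepsilon\|_q\le C_q\varepsilon^{1/q}$ for $1<q<\infty$. Hence $\|y_\varepsilon\|\le C\sqrt\varepsilon$, and $y_\varepsilon\to0$ in $W^{1,p}(\Omega)$ and uniformly. The Sobolev–Poincaré inequality, with $q<2$ close to $2$, also gives $\|y_\varepsilon\|_2=o(\sqrt\varepsilon)$.

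Let $0\le\zeta\le1$ be smooth, equal to $0$ near $\Sigma$ and to $1$ on $\operatorname{spt}u$. We test the compliance with
$$\phi_\varepsilon=(I-P_\varepsilon)(u+\zeta y_\varepsilon)\in X_\varepsilon.$$
Since $\|\phi_\varepsilon-u\|\le C\sqrt\varepsilon$, we have $L_\varepsilon(\phi_\varepsilon)\to\langle G,u\rangle$. By (3.4), $\|P_\varepsilon(\zeta y_\varepsilon)\|=o(\sqrt\varepsilon)$. On $\omega_\varepsilon$, the strain $e(\phi_\varepsilon)$ therefore coincides with
$$\zeta\,(f_\varepsilon+e(y_\varepsilon))-e(P_\varepsilon u),$$
up to a remainder which is $o(\sqrt\varepsilon)$ in $L^2$.

We bound the energy of this field on $\omega_\varepsilon$ by its energy on $\Omega$. Its first term is $O(\sqrt\varepsilon)$ in $L^2$ and bounded in $L^p$, and $P_\varepsilon u$ is concentrated. By (3.3) the cross term is $o(\varepsilon)$. With (5.2) and (S2) we obtain
$$\limsup\frac1\varepsilon\int_{\omega_\varepsilon}j(e(\phi_\varepsilon))\le\int\bar j(e(u))\,d\mu+\Phi(u).$$
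Finally,
$$\varepsilon\,c(\omega_\varepsilon,L_\varepsilon,\Sigma_\varepsilon)\ge L_\varepsilon(\phi_\varepsilon)-\frac1\varepsilon\int_{\omega_\varepsilon}j(e(\phi_\varepsilon)).$$
Passing to the limit and taking the supremum over $u$ concludes the proof. ∎

## 6. Concentrated loads and proofs of the results

The idea is to fill with material the small region where the stress due to the load is very large. What remains is a mild load.

**Lemma 6.1.** *Let $\Sigma_\varepsilon\to(\Sigma,M)$, and let (2.7) hold on $\mathcal D_{\Sigma_\varepsilon}$. Suppose that there are open sets $S_\varepsilon\subset\Omega$ with*
$$|S_\varepsilon|=o(\varepsilon),\qquad\varepsilon\int_{\Omega\setminus S_\varepsilon}|\sigma_\varepsilon|^2\to0,$$
*and that the loads*
$$L_\varepsilon(\phi)=\int_{\Omega\setminus S_\varepsilon}\sigma_\varepsilon\cdot e(\phi)+\int_\Omega g_\varepsilon\cdot\phi$$
*are mild with limit $G$. Then $\Gamma\text{-}\liminf\hat c_\varepsilon\ge E$. If (R) holds for $L_\varepsilon$, then $\Gamma\text{-}\lim\hat c_\varepsilon=E$.*

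*Proof.* Let $\omega\supset S_\varepsilon$. The map $\tau\mapsto\tau'=\tau-1_{S_\varepsilon}\sigma_\varepsilon$ is a bijection from $\mathcal A(\omega,F_\varepsilon,\Sigma_\varepsilon)$ onto $\mathcal A(\omega,L_\varepsilon,\Sigma_\varepsilon)$, and
$$\tau-\sigma_\varepsilon=\tau'-1_{\Omega\setminus S_\varepsilon}\sigma_\varepsilon.$$
The right side of (2.8) and $\varepsilon\,c(\omega,L_\varepsilon,\Sigma_\varepsilon)$ are therefore finite together, and their square roots differ by $o(1)$, uniformly in $\omega$.

The upper bound follows from Proposition 4.1. For the lower bound, replace $\omega_\varepsilon$ by $\omega_\varepsilon\cup S_\varepsilon$. This does not increase the right side of (2.8) and does not change the limit measure, so Proposition 5.1 applies. ∎

We also record a fact about sets of zero capacity. Let $u\in\mathcal D$ and suppose that $\operatorname{cap}(\Sigma\cap\operatorname{spt}u)=0$. Multiply $u$ by $1-\psi$, where $0\le\psi\le1$ equals $1$ near this set, has small $H^1$ norm and is supported close to it. We see that
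$$u\text{ is a limit of fields of }\mathcal D_\Sigma,\text{ both in }H^1\text{ and boundedly pointwise on }\overline\Omega\setminus\Sigma.\tag{6.1}$$

**Proof of Theorem 2.2.** The $\sigma_\varepsilon$ are equi-integrable, so
$$m_\varepsilon=\int_{\{|\sigma_\varepsilon|>\varepsilon^{-1/2}\}}|\sigma_\varepsilon|\to0.$$
Put $t_\varepsilon=\sqrt{m_\varepsilon}+\sqrt\varepsilon$. The set $\{|\sigma_\varepsilon|>t_\varepsilon/\varepsilon\}$ has volume at most $\varepsilon m_\varepsilon/t_\varepsilon=o(\varepsilon)$. Let $S_\varepsilon$ be an open set of volume $o(\varepsilon)$ containing it. Then
$$\varepsilon\int_{\Omega\setminus S_\varepsilon}|\sigma_\varepsilon|^2\le t_\varepsilon\|\sigma_\varepsilon\|_1\to0,\qquad1_{\Omega\setminus S_\varepsilon}\sigma_\varepsilon\to\sigma\ \text{ in }L^1.$$
This gives (L1), and (L2) with $G=F$.

For a tame sequence tending to $0$, we have $\phi_\varepsilon\to0$ in $L^2$, $Y_\varepsilon\rightharpoonup0$ weakly* in $L^\infty$, and $\|Z_\varepsilon\|_2\le C\sqrt\varepsilon$. The same two relations then give (L3). Finally, $L_\varepsilon$ and $F_\varepsilon$ agree on rigid motions, and Lemma 6.1 applies. ∎

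**Proof of Theorem 2.1.** The subsequence for the supports is given by Lemma 3.3. Since $c_\varepsilon\ge\kappa_\varepsilon$, we need only consider the case $\kappa<\infty$. Define $h_\varepsilon\in X_\varepsilon$ by
$$a(h_\varepsilon,\phi)=\varepsilon\langle F_\varepsilon,\phi\rangle\qquad\text{for all }\phi\in X_\varepsilon.$$
Then $\|h_\varepsilon\|^2=2\varepsilon\kappa_\varepsilon$. By truncation, a bounded $\phi\in X_\varepsilon$ is an $H^1$ limit of fields of $\mathcal D_{\Sigma_\varepsilon}$ bounded by $2\|\phi\|_\infty$. The bound on the total variations therefore gives
$$|a(h_\varepsilon,\phi)|\le C\varepsilon\|\phi\|_\infty\qquad\text{for all bounded }\phi\in X_\varepsilon.\tag{6.2}$$
Thus Lemma 3.2 applies with $u=0$, and $h_\varepsilon$ is concentrated. We may take the sets $S_\varepsilon$ in (3.2) to be open.

*Step 1: the effective load.* For $u\in\mathcal D_\Sigma$ supported in $Q$,
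$$\langle F_\varepsilon,u-P_\varepsilon u\rangle=\frac1\varepsilon a(h_\varepsilon,u)=\langle F_\varepsilon,(1-\psi_\varepsilon)u\rangle+\frac1\varepsilon a(h_\varepsilon,\psi_\varepsilon u).$$
By (3.4), the upper limit of the modulus of this quantity is at most $C_Q'\|u\|_\infty$. A diagonal argument yields a Radon measure $G$ satisfying (2.6). This proves i).

*Step 2: the constant.* Put $\sigma_\varepsilon=Ae(h_\varepsilon)/\varepsilon$ and $g_\varepsilon=h_\varepsilon/\varepsilon$. Then (2.7) holds on $X_\varepsilon$. By (2.9), with $U_\varepsilon=h_\varepsilon/\varepsilon$, and by (3.2),
$$c_\varepsilon=\hat c_\varepsilon+\kappa_\varepsilon+\frac1{2\varepsilon}\|h_\varepsilon\|_2^2=\hat c_\varepsilon+\kappa+o(1).$$
It remains to check the hypotheses of Lemma 6.1.

The conditions on $S_\varepsilon$ and (L1) follow from (3.2). For any sequence $u_\varepsilon$ bounded in $W^{1,p}$, we have $\int_{S_\varepsilon}|e(u_\varepsilon)|^2=o(\varepsilon)$. Hence
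$$L_\varepsilon(u_\varepsilon)=\frac1\varepsilon a(h_\varepsilon,u_\varepsilon)+o(1).\tag{6.3}$$
Together with Step 1 this gives (L2). In the second case of (R), $L_\varepsilon$ vanishes on rigid motions by (6.1).

*Step 3: condition (L3).* Let $\phi_\varepsilon$ be tame and tend to $0$ in $L^1$. Write $\phi_\varepsilon=u_\varepsilon+w_\varepsilon$ as in (3.7). Then $u_\varepsilon\to0$ uniformly, and $L_\varepsilon(w_\varepsilon)\to0$ by (L1). In view of (6.3), we must prove that $a(h_\varepsilon,u_\varepsilon)=o(\varepsilon)$.

Fix $\delta\in(0,\frac12)$, and take $\varepsilon$ so small that $|u_\varepsilon|\le\delta$. Let $\chi\in C_c^\infty(B(0,1))$, with $0\le\chi\le1$, be equal to $1$ on $\overline B(0,\frac12)$. Set
$$T(y,y')=-\chi\Big(\frac y\delta\Big)\chi\Big(\frac{y'}{2\delta}\Big)y',\qquad u_\varepsilon'=T(h_\varepsilon,w_\varepsilon).$$
We have $T(0,-u_\varepsilon)=u_\varepsilon$, and both $h_\varepsilon$ and $w_\varepsilon+u_\varepsilon$ belong to $X_\varepsilon$. Hence $u_\varepsilon-u_\varepsilon'\in X_\varepsilon$. This field is bounded by $3\delta$, so (6.2) gives
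$$|a(h_\varepsilon,u_\varepsilon-u_\varepsilon')|\le C\varepsilon\delta.$$

The gradient of $T$ is bounded independently of $\delta$, so $\|u_\varepsilon'\|\le C\sqrt\varepsilon$. Moreover $u_\varepsilon'$ and its gradient vanish where $|h_\varepsilon|\ge\delta$. By (3.5),
$$|a(h_\varepsilon,u_\varepsilon')|\le C\varepsilon\,|\log\delta|^{-1/2}.$$
Since $\delta$ is arbitrary, (L3) follows. Lemma 6.1 completes the proof. ∎

**Proof of Corollary 2.3.** If $u\in\mathcal D_{\Sigma^*}$, a finite covering shows that $\operatorname{cap}(\Sigma\cap\operatorname{spt}u)=0$. Thus $P_\varepsilon u=0$ by (6.1), and the constant sequence $\Sigma$ converges to $(\Sigma^*,0)$.

If $\operatorname{cap}\Sigma>0$, then $\operatorname{cap}\Sigma^*>0$. The zero set of a nonzero rigid motion lies in an affine subspace of dimension $n-2$, and such a subspace has zero capacity. So (R) holds. If $\operatorname{cap}\Sigma=0$, either $F$ is balanced and (R) holds, or $E\equiv+\infty$ and the lower bound is all that is needed.

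If $F$ is continuous on $\mathcal D_\Sigma$, then $\kappa_\varepsilon=O(\varepsilon)$, and $G=F$ by (6.1). Otherwise $\kappa_\varepsilon=+\infty$. Thus i) follows from Theorem 2.1.

For ii), integrate (3.1) against $F$. The kernels $k_m$ are integrable and the kernels $k_m^0$ are bounded. Fubini's theorem therefore gives (2.7), with $\sigma\in L^1$ and $g\in L^\infty$. Theorem 2.2 applies to this representation and to any other. ∎

**Proof of Corollary 2.4.** Choose $\zeta\in C_c^\infty(\Omega)$ equal to $1$ near the compact set carrying the loads, and to $0$ near all the $\Sigma_\varepsilon$. Put
$$U_\varepsilon=\zeta\,(\mathcal N*F_\varepsilon)\in X_\varepsilon,\qquad\sigma_\varepsilon=Ae(U_\varepsilon),\qquad g_\varepsilon=F_\varepsilon+\operatorname{div}\sigma_\varepsilon.$$
Since $\mathcal N\in W^{1,1}_{\rm loc}$, the weak convergence of $F_\varepsilon$ implies that $U_\varepsilon$ converges in $W^{1,1}$. Since $\mathcal N$ is smooth away from $0$, the functions $g_\varepsilon$, which are supported in $\operatorname{spt}\nabla\zeta$, converge uniformly. Theorem 2.2 therefore applies. The constant in (2.9) is
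$$\frac\varepsilon2\langle F_\varepsilon,U_\varepsilon\rangle+\frac\varepsilon2\int_\Omega g_\varepsilon\cdot U_\varepsilon=\frac\varepsilon2\langle F_\varepsilon,\mathcal N*F_\varepsilon\rangle+O(\varepsilon).\qquad∎$$

**Proof of Corollary 2.5.** We use Theorem 2.2 with $\sigma_\varepsilon=0$ and $g_\varepsilon=F$, so that $\hat c_\varepsilon=c_\varepsilon$. If the capacity condition holds, then $\Sigma_\varepsilon\to(\Sigma_0,0)$ and (R) holds. This proves sufficiency.

Suppose that the condition fails at $x\in\Sigma_0$. Along a subsequence, $\Sigma_\varepsilon\to(\Sigma,M)$ with $x\notin\Sigma$. Fix a unit vector $b$ and a field $u\in\mathcal D_\Sigma$ equal to $b$ near $x$. Let $F^r$ be the force $b$ spread uniformly over $\Omega\cap B(x,r)$. Testing (2.4) with a small multiple of $u$, the lower bound gives
$$\liminf_\varepsilon\,\inf_{\mathcal P}c_\varepsilon\ge c>0$$
along this subsequence, with $c$ independent of small $r$.

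On the other hand, Lemma 3.1 and a compactness argument give $\|v\|_1\le C\|e(v)\|_\infty$ for $v\in\mathcal D_{\Sigma_0}$. The same lemma then yields $|\langle F^r,v\rangle|\le Cr|\log r|\,\|e(v)\|_\infty$. By (2.10), the minimum of $E(\cdot\,;F^r,\Sigma_0,0)$ tends to $0$ with $r$. For small $r$, this functional is therefore not the $\Gamma$-limit. ∎

**Verification of Example 2.6.** The capacity of a small interior ball of radius $r$ is of order $r^{n-2}$. This gives (S1), and a) follows.

Let $\lambda<\infty$. By (3.4), it suffices to check (S2) for fields $u$ that are constant near each $x_i$. Take $w_i$ almost optimal in the definition of $\mathsf Cu(x_i)\cdot u(x_i)$. The field $\sum_iw_i((\cdot-x_i)/r_\varepsilon)$ agrees with $u$ near $\Sigma_\varepsilon$, which gives the upper bound for $\|P_\varepsilon u\|^2$.

Conversely, take cutoffs $0\le\zeta_i\le1$ with disjoint supports in $\Omega$, equal to $1$ near $x_i$. By scaling, and since $\|P_\varepsilon u\|_2=o(\sqrt\varepsilon)$,
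$$\frac{r_\varepsilon^{n-2}}2\sum_i\mathsf Cu(x_i)\cdot u(x_i)\le\sum_i\int_\Omega j\big(e(\zeta_iP_\varepsilon u)\big)\le\frac12\|P_\varepsilon u\|^2+o(\varepsilon).$$
This proves b). The matrix $\mathsf C$ is positive definite by the Korn and Sobolev inequalities in $\mathbb R^n$. ∎
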